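# The number of convexity constraints on an unstructured mesh

Claude

*Autonomous unpublished manuscript*

**Summary.** The restrictions of convex functions to $N$ points of $\mathbb R^d$, $d\ge2$, form a polyhedral cone. We estimate the number of its facets, that is, of irredundant constraints on the nodal values. For the nodes of any quasiuniform mesh of a convex domain this number is $O(N^d\log N)$. Arbitrarily small perturbations of the cubic grid attain this order. In the plane, every sufficiently fine quasiuniform mesh needs at least a constant times $N^2$ constraints. For arbitrary nodes we obtain the bound $O(N\Delta^{d(d-1)}\log^2\Delta)$, where $\Delta\ge2$ bounds the ratio of the largest to the smallest distance. Both upper bounds also hold for the number of empty simplices.

*Mathematics Subject Classification:* 65K10, 52C10, 52B05

## 1 Introduction

Let $X$ be a set of $N$ points of $\mathbb R^d$, $d\ge2$, and
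$$\mathcal C(X):=\{u|_X\ ;\ u:\mathbb R^d\to\mathbb R\text{ is convex}\}.$$
Carlier, Lachand-Robert and Maury [4] approximate variational problems on convex functions by minimizing over $\mathcal C(X)$, where $X$ is the set of nodes of a quasiuniform planar mesh. They give a list of linear inequalities which defines $\mathcal C(X)$ and from which nothing can be removed. We denote its length by $m(X)$.

They measured $m(X)$ on square grids only, and observed a growth close to $N^{1.8}$. Mirebeau [8] corrected their explicit list for the grid and proved that the true order is $N^2$. The convergence theorem of [4], however, allows any quasiuniform mesh. How long is the list in that generality? Can a good choice of mesh shorten it, and how much can a bad one lengthen it?

For independent uniform points in a convex body, the expectation of $m(X)$ is $O(N^d)$ by a theorem of Balko, Scheucher and Valtr [1, Theorem 1]. That theorem extends the estimate of Bárány and Füredi [2] for empty simplices. For a general quasiuniform planar mesh, we know of no earlier bound better than the elementary $O(N^{5/2})$, which holds because each constraint is supported in a strip whose width is comparable to the mesh size.

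We will prove that every sufficiently fine quasiuniform planar mesh satisfies
$$cN^2\le m(X)\le CN^2\log N,$$
and that both orders occur. In dimension $d$, the largest possible order for a quasiuniform mesh is exactly $N^d\log N$. The upper bound is proved in Sect. 2 and the lower bounds in Sect. 4. Section 3 treats nodes which are not quasiuniform.

These counts concern descriptions in the nodal values alone. With an additional unknown gradient at each node, $N(N-1)$ inequalities always suffice [5].

### 1.1 Notations

We write $B_s$ for the closed ball of radius $s$ centered at the origin, and $\operatorname{co}$ for the convex hull.

The set $X$ is *separated* if its mutual distances are at least $1$. This can be arranged by a dilation. The number $\Delta\ge2$ is then an upper bound for its diameter, so that $N\le C\Delta^d$.

A separated set is *quasiuniform*, with constants $\kappa,\alpha>0$, if every point of $\operatorname{co}X$ is within distance $\kappa$ of $X$ and $\operatorname{co}X$ contains a ball of radius $\alpha\Delta$. In that case $N\ge c\Delta^d$. After rescaling, the nodes of a quasiuniform regular family of triangulations of a convex domain have these properties, with $\kappa,\alpha$ independent of the mesh.

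The constants $c,C>0$ depend on $d$, and also on $\kappa,\alpha$ when $X$ is assumed quasiuniform.

A *simplex of $X$* is the convex hull of at least two affinely independent points of $X$. It is *critical* if it contains exactly one point $x\in X$ besides its vertices $a_i$, and $x$ lies in its relative interior. Writing $x=\sum\lambda_ia_i$ in barycentric coordinates, we associate with it the constraint
$$u(x)\le\sum_i\lambda_i u(a_i).\tag{1}$$
A $d$-simplex is *empty* if its interior contains no point of $X$.

### 1.2 Approach

The following statement is due to [4, Theorem 3] for $d=2$. We include a proof for all dimensions; its second half is the argument of [4].

**Proposition 1** *The constraints (1) of the critical simplices define $\mathcal C(X)$, and none is redundant. Thus $m(X)$ is the number of critical simplices.*

*Proof.* Let $u\notin\mathcal C(X)$. By Carathéodory's theorem, $u$ exceeds its affine interpolant at a point of $X$ in some simplex $\sigma$ of $X$. Choose $\sigma$ with $\#(X\cap\sigma)$ minimal, and subtract an affine function so that $u$ vanishes at its vertices. Let $x$ maximize $u$ on $X\cap\sigma$. Then $u(x)>0$, and by minimality $x$ is in the relative interior of $\sigma$.

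Suppose that $y\in X\cap\sigma$ is neither $x$ nor a vertex. Then $x=\theta y+(1-\theta)p$, where $0<\theta<1$ and $p$ lies in a facet $F$ of $\sigma$ not containing $y$. The simplex $\operatorname{co}(F\cup\{y\})$ has fewer points of $X$ than $\sigma$. Hence $u(x)\le\theta u(y)\le\theta u(x)$, which is impossible. So $\sigma$ is critical, and $u$ violates its constraint.

Now let $\sigma$ be critical, with inner point $x$. Raise the function $\operatorname{dist}(\cdot,\sigma)$ by a small $\varepsilon>0$ at $x$. This violates the constraint of $\sigma$ and preserves those with a different inner point. Any other critical simplex with inner point $x$ has a vertex outside $\sigma$, so its constraint is preserved too. □

To count simplices, we enclose each in an ellipsoid of comparable volume $A$. An $L^2$ estimate shows that, among the ellipsoids of a given shape, only a proportion $O(1/A)$ contain abnormally many or abnormally few points. We assign each simplex to an abnormal ellipsoid containing $O(A)$ points, and sum over the shapes.

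The $L^2$ estimate follows Roth's orthogonality method [9] and the separation of high and low frequencies used by Guth, Solomon and Wang [6]. The latter bound the number of rich tubes of a well spaced planar set, by duality, up to a factor $N^\varepsilon$. Tails of order $1/A$ for empty tubes in a lattice appear in [3], and second moments over random placements of a convex body were used for dense sets by Valtr [11]. Here we need an estimate which is uniform over all shapes and loses only a constant.

## 2 Upper bound for quasiuniform meshes

**Theorem 1** *Let $X\subset\mathbb R^d$ be quasiuniform and $r\ge0$. At most $CN^d(r+\log N)$ of the $d$-simplices of $X$ have at most $r$ points of $X$ in their interior. In particular,*
$$m(X)\le CN^d\log N.$$

The last assertion follows from the case $r=1$, since there are $O(N^d)$ simplices of lower dimension. The proof rests on four lemmas. Unless stated otherwise, $X$ is only assumed separated.

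### 2.1 Points in ellipsoids

A *frame* is an affine map $g(y)=z+ODy$, where $z\in\mathbb R^d$, $O$ is orthogonal, and
$$D=\operatorname{diag}(L_1,\dots,L_d),\qquad L_1\ge\dots\ge L_d>0.$$
We always write $A=\det D$. For fixed $D$, frames are measured by $dg=dz\,dO$, where $dO$ is the Haar probability. The count $P(g,s):=\#(X\cap g(B_s))$ satisfies
$$\int P(g,s)\,dg=|B_s|\,NA.\tag{2}$$

Fix a real Schwartz function $\phi$ with $\hat\phi=1$ on $B_1$. Given a finite separated set $Y$, a number $K\ge1$ and a real $\psi\in C_c^\infty(\mathbb R^d)$, define
$$\rho(x):=\sum_{y\in Y}K^{-d}\phi\Big(\frac{x-y}{K}\Big),\qquad E(g):=\sum_{y\in Y}\psi(g^{-1}y)-\int\psi(g^{-1}x)\rho(x)\,dx.$$

**Lemma 1** *For every $D$ we have $\int E(g)^2\,dg\le C\,\#Y\,A$, where $C$ depends only on $d$, $K$ and $\psi$.*

*Proof.*

*Step 1.* Let $\mu=\sum_{y\in Y}\delta_y$ and $\nu=\mu-\rho$, so that $\hat\nu(\xi)=(1-\hat\phi(K\xi))\hat\mu(\xi)$. We claim that
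$$\int_{B_R}|\hat\nu|^2\le C\,\#Y\,R^d\qquad\text{for all }R>0.$$
Take a smooth $\chi$ supported in the interior of $B_{1/2}$, with $|\hat\chi|\ge1$ on $B_1$. For $R\ge1$, the functions $R^d\chi(R(\cdot-y))$, $y\in Y$, have disjoint supports. Plancherel's theorem, applied to their sum, gives $\int_{B_R}|\hat\mu|^2\le C\,\#Y R^d$, and hence the claim. For $1/K\le R\le1$, the claim follows from the case $R=1$. For smaller $R$, the integrand vanishes.

*Step 2.* As a function of $z$, $E$ is a convolution. Therefore
$$\int E^2\,dg=CA^2\iint|\hat\nu(\xi)|^2\,|\hat\psi(DO^T\xi)|^2\,d\xi\,dO\le CA^2\int|\hat\nu|^2W,$$
where
$$W(\xi):=\int(1+|DO^T\xi|)^{-d-1}\,dO.$$
The function $W$ is radial and decreasing, and its integral is $C/A$. Applying Step 1 to the balls $\{W>t\}$ and integrating in $t$, we get $\int|\hat\nu|^2W\le C\,\#Y/A$. □

Take in particular $Y=X$, $K=1$, and a fixed $\psi\ge0$ with $\psi\ge1$ on $B_4$. Denote the corresponding function $E$ by $E_+$. Since $|\rho|\le C$ by separation, there is $C_0=C_0(d)$ such that
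$$P(g,4)\le E_+(g)+C_0A,\qquad\int E_+^2\,dg\le CNA.\tag{3}$$

Quasiuniformity gives a bound in the other direction.

**Lemma 2** *Let $X$ be quasiuniform and let $B$ be a ball. There are $c_1,C>0$, depending also on $B$, such that for every $D$ the frames satisfying*
$$g(B)\subset\operatorname{co}X,\qquad\#(X\cap g(B))\le c_1A$$
*form a set of measure at most $CN/A$.*

*Proof.* Put $q=2\kappa+1$, and consider the points $p\in q\mathbb Z^d$ within distance $\Delta+K^2$ of a fixed point of $X$. Let $y_p$ be a nearest point of $X$ if $p\in\operatorname{co}X$, and $y_p=p$ otherwise. The set $Y$ of these points is separated, and $Y\cap\operatorname{co}X\subset X$.

For $x\in\operatorname{co}X$,
$$q^d\rho(x)=\sum_p(q/K)^d\,\phi\big((x-y_p)/K\big).$$
This is a Riemann sum for $\int\phi=1$. Its cells have side $q/K$, its sample points are displaced by at most $\kappa/K$, and it includes all cells centered in $B_K$. We can thus fix $K=K(d,\kappa)$ so that $\rho\ge q^{-d}/2$ on $\operatorname{co}X$. Then $\#Y\le C\Delta^d\le CN$.

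Choose $\psi\neq0$ supported in $B$, with $0\le\psi\le1$, and put $c_1=\frac14q^{-d}\int\psi$. The frames in the statement satisfy $E(g)\le-c_1A$. Lemma 1 and Chebyshev's inequality give the result. □

### 2.2 Assigning frames to simplices

Two frames $g,g'$ with the same matrix $D$ are *close* if both $g^{-1}g'$ and $g'^{-1}g$ move each point of $B_4$ by at most $1/(8d)$.

**Lemma 3** *The frames close to a given frame form a set of measure at least $cA\prod_{i<j}L_j/L_i$.*

*Proof.* Take $z'=z+ODy_0$ and $O'=Oe^S$, where $|y_0|\le c$ and $S$ is skew-symmetric with $|S_{ij}|\le cL_j/L_i$ for $i<j$. These frames have the required measure. Moreover,
$$g^{-1}g'(y)=y_0+e^{D^{-1}SD}y,$$
and all entries of $D^{-1}SD$ are at most $c$ in absolute value. For small $c$, the frames are therefore close. □

Suppose that each member of a family $\mathcal F$ has been assigned a frame with the same matrix $D$. Let $F(g)$ be the number of members whose assigned frame is close to $g$. Lemma 3 gives
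$$\#\mathcal F\le C\,w(D)\,A^{-d}\int F(g)\,dg,\qquad w(D):=\prod_{i=1}^{d-1}L_i^{2(d-i)},\tag{4}$$
because $A^{d-1}\prod_{i<j}L_i/L_j=w(D)$.

We call $D$ *admissible* if its entries are powers of $2$, $L_1\le d\Delta$ and $A\ge1$. Then $L_d\ge(d\Delta)^{1-d}$, so $L_d$ takes $O(\log\Delta)$ values. Summing geometric series over admissible matrices, we obtain
$$\sum_Dw(D)\le C\Delta^{d(d-1)}\log\Delta,\qquad\sum_{D:\,A\le V}w(D)A\le CV\Delta^{d(d-1)}.\tag{5}$$

Let $\sigma$ be a set of $d+1$ points of $X$, possibly affinely dependent. It is an affine image of the vertex set of a regular simplex inscribed in $B_1$, whose inradius is $1/d$. Take a singular value decomposition of this affine map, and round each nonzero singular value up to a power of $2$. This gives a map $g_\sigma(y)=z+ODy$, with $d\Delta\ge L_1\ge\dots\ge L_d\ge0$, such that
$$g_\sigma(B_{1/(2d)})\subset\operatorname{co}\sigma\subset g_\sigma(B_1).\tag{6}$$

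Put $M=\max(C_0+1,7^d)$, and call a frame *crowded* if $P(g,3)>MA$. A frame with $L_d\ge1$ is never crowded, since the open balls of radius $1/2$ around its points are disjoint and lie in $g(B_{7/2})$. We say that $\sigma$ is *regular* if $g_\sigma$ has $A\ge1$ and is not crowded.

**Lemma 4** *At most $CN\Delta^{d(d-1)}\log\Delta$ of the sets $\sigma$ are not regular.*

*Proof.* For a power $t$ of $2$, let $g_\sigma^t$ be obtained from $g_\sigma$ by replacing $D$ with $D_t=\operatorname{diag}(\max(L_i,t))$. Let $t_0$ be the smallest such $t$ with $t\ge L_d$ and $\det D_t\ge1$. We divide the sets which are not regular into two classes. By (4) and (5), it suffices to assign them frames with admissible matrices so that $\int F\,dg\le CNA^d$ for each class and each matrix.

*Step 1.* Suppose that $g_\sigma^t$ is crowded for some $t\ge t_0$. Take the largest such $t$, which is less than $1$, and assign $g_\sigma^t$ to $\sigma$. Write $A=\det D_t$. If $g$ is close to this frame, then
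$$\sigma\subset g(B_2)\subset g_\sigma^t(B_3)\subset g(B_4).$$
As $g_\sigma^{2t}$ is not crowded, $P(g,2)\le2^dMA$. As $g_\sigma^t$ is crowded, (3) gives $E_+(g)\ge A$. Thus $F\le CA^{d+1}$, and $F$ vanishes outside $\{E_+\ge A\}$. By (3), this set has measure at most $CN/A$.

*Step 2.* Otherwise, assign $g_\sigma^{t_0}$ to $\sigma$. Since $\sigma$ is not regular, $t_0>L_d$, and therefore $1\le\det D_{t_0}<2^d$. For every close frame $g$, we have $\sigma\subset g(B_2)$ and $P(g,2)\le2^dM$. Hence $F(g)\le CP(g,2)$, and (2) gives $\int F\,dg\le CN$. □

To a regular set $\sigma$ we assign the frame $g_\sigma$ itself. Put $\beta=1/(4d)$. By (6), every frame $g$ close to $g_\sigma$ satisfies
$$\sigma\subset g(B_2),\qquad P(g,2)\le MA,\qquad g(B_\beta)\subset\operatorname{int}\operatorname{co}\sigma.\tag{7}$$
For the family of all regular sets with matrix $D$, it follows that $F(g)\le(MA)^dP(g,2)$. Using (2), (4) and (5), we find
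$$\#\{\sigma\text{ regular}\ ;\ A\le V\}\le CVN\Delta^{d(d-1)}.\tag{8}$$

*Proof of Theorem 1.* Recall that $N\Delta^{d(d-1)}\le CN^d$ and $\log\Delta\le C\log N$. Let $c_1$ be given by Lemma 2 for $B=B_\beta$. Lemma 4 accounts for the sets which are not regular, and (8) for the regular sets with $A\le r/c_1$.

Fix an admissible $D$ with $A>r/c_1$, and consider the regular simplices with this matrix and at most $r$ interior points. By (7), $F\le(MA)^{d+1}$, and $F$ vanishes outside the set described in Lemma 2. Hence $\int F\,dg\le CNA^d$. We conclude by (4) and (5). □

By (6), $A\le C\operatorname{vol}(\operatorname{co}\sigma)$. Lemma 4 and (8) therefore have a consequence which does not require quasiuniformity.

**Corollary 2** *Let $X$ be separated and $V\ge0$. At most $CN\Delta^{d(d-1)}(V+\log\Delta)$ sets of $d+1$ points of $X$ span a volume at most $V$.*

For the cubic grid and $V=0$, this is the order given by Katznelson's count of singular integer matrices [7]. Exactly degenerate subsets of homogeneous sets were studied by Solymosi and Tóth [10].

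## 3 Upper bound for arbitrary nodes

The nodes of a graded mesh, or of a mesh of a domain with holes, can leave large regions vacant. Lemma 2 is then unavailable. At the cost of one more logarithm, we can do without it.

**Theorem 3** *Let $X\subset\mathbb R^d$ be separated, with diameter at most $\Delta$. The number of $d$-simplices of $X$ with at most one point of $X$ in their interior, and the number $m(X)$, are both at most*
$$CN\Delta^{d(d-1)}\log^2\Delta.$$

The idea is that the vertices of nearly empty simplices lie near a hypersurface. If they are numerous, they must crowd smaller ellipsoids.

Given a frame $g$, call a point $a\in g^{-1}X$ *exposed* if $\beta\le|a|\le2$ and the interior of $\operatorname{co}(\{a\}\cup B_\beta)$ contains at most one point of $g^{-1}X$. Let $Z(g)$ be the number of exposed points.

**Lemma 5** *For every $D$ and $1\le t\le MA$, the set $\{Z\ge t\}$ has measure at most $CNA^dt^{-d-1}$.*

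*Proof.*

*Step 1.* Let $0<\lambda\le1$. Partition the unit sphere into at most $C\lambda^{1-d}$ pieces of diameter at most $\lambda$. Among the exposed points in the cone over one piece, let $a$ have the largest norm, and let $b$ be any other. With $\theta=|b|/|a|$, we have $|b-\theta a|\le2\lambda$.

The set $\operatorname{co}(\{a\}\cup B_\beta)$ contains the ball of center $\theta a$ and radius $(1-\theta)\beta\ge\beta(|a|-|b|)/2$. Its interior thus contains $b$ whenever $|a|-|b|>4\lambda/\beta$. This can happen for at most one point $b$, and the remaining points are within $C\lambda$ of $a$.

Consequently, the $\lambda$-neighborhood $U\subset B_3$ of the set of exposed points has volume at most $C_1\lambda$, where $C_1=C_1(d)$.

*Step 2.* For $y\in B_3$, let $g_y$ be the frame with center $g(y)$, orthogonal part $O$ and matrix $\lambda D$. Then $g_y(B_1)=g(y+B_\lambda)$, and (3) yields
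$$|B_1|\lambda^dZ(g)\le\int_UP(g_y,1)\,dy\le\int_UE_+(g_y)\,dy+C_0C_1\lambda^{d+1}A.$$
Choose $\lambda=c_2t/A$, where $c_2=\min\big(1/M,\ |B_1|/(2C_0C_1)\big)$. If $Z(g)\ge t$, the last term is at most half of the left side. The Cauchy–Schwarz inequality then gives
$$\int_{B_3}E_+(g_y)^2\,dy\ge c\lambda^{2d-1}t^2.$$

For fixed $y$, the map $g\mapsto g_y$ preserves $dz\,dO$. By (3), the integral of the left side with respect to $g$ is at most $CN\lambda^dA$. So $\{Z\ge t\}$ has measure at most $CNA\lambda^{1-d}t^{-2}$, which is the announced bound. □

*Proof of Theorem 3.* There are at most $CN^d\le CN\Delta^{d(d-1)}$ simplices of lower dimension. By Lemma 4, it remains to count the regular $d$-simplices with at most one interior point.

Fix their matrix $D$. If $g$ is close to $g_\sigma$, then (7) shows that all points of $g^{-1}\sigma$ are exposed and that $Z(g)\le MA$. Summing Lemma 5 over dyadic values of $t$, we get
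$$\int F\,dg\le\int_{\{Z\le MA\}}Z^{d+1}\,dg\le CNA^d\log\Delta.$$
The theorem follows from (4) and (5). □

## 4 Lower bounds

### 4.1 A perturbed grid

The logarithm in Theorem 1 is necessary, even for meshes arbitrarily close to a structured one.

**Theorem 4** *Let $d\ge2$ and $0<\delta<1/4$. For all large $n$, the interior points of the grid $\mathbb Z^d\cap[-n,n]^d$ can be moved by less than $\delta$ so that the resulting set $X$ satisfies*
$$m(X)\ge cN^d\log N,$$
*with $c=c(d)>0$.*

For small $\delta$, the same displacement turns the standard triangulation of the cube into a quasiuniform regular triangulation with nodes $X$. The construction bends many lattice hyperplanes simultaneously, and places one node inside the cap formed by each.

*Proof.*

*Step 1.* In $\mathbb R^{d-1}$, let $y_1,\dots,y_d$ be the vertices of a regular simplex inscribed in the sphere $|y|=1/2$, and let $|y_0|=1/4$. The points $(y_i,|y_i|^2)$ span a $d$-simplex, and $(0,1/4)$ is the center of its top facet. Hence $(0,\tau)$ lies in its interior for some $\tau<1/4$.

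By continuity, there is $\gamma\in(0,1/100)$ with the following property. Whenever $|y_i'-y_i|\le\gamma$ for all $i$ and $|y|\le2\gamma$, the point $(y,\tau)$ is interior to the $d$-simplex with vertices $(y_i',|y_i'|^2)$.

*Step 2.* Put $Q=n^{1/4}$. Let $\mathcal H$ be the family of hyperplanes $H=\{v\cdot x=s\}$ such that
$$v\in\mathbb Z^d\text{ is primitive},\quad v_d\ge1,\quad|v|\le Q,\qquad s\in\mathbb Z,\quad|s|\le\gamma n|v|.$$
The point $o_H$ of $H$ nearest to the origin satisfies $|o_H|\le\gamma n$.

The set $H\cap\mathbb Z^d$ is a translate of a lattice of covolume $|v|$. This lattice contains the independent vectors $v_de_i-v_ie_d$, $i<d$, so its covering radius is at most $C|v|$. For large $n$, every ball of radius $\gamma n$ in $H$ therefore contains at least $cn^{d-1}/|v|$ integer points.

On the other hand, an integer point lies on at most $(2Q+1)^d$ members of $\mathcal H$. Since $Q^{d+1}=o(n^{d-1})$, Hall's theorem provides pairwise distinct points $p_H\in H\cap\mathbb Z^d$ with $|p_H-o_H|\le\gamma n$. Choose $z_H\in H$ within $\delta/2$ of $p_H$ and on no other member of $\mathcal H$.

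*Step 3.* For small $\varepsilon>0$, move each $p_H$ to
$$z_H+\varepsilon\big(|o_H|^2+\tau n^2\big)e_d.$$
Move every other interior grid point $x$ to $x+\varepsilon|x|^2e_d$, and keep the boundary points fixed.

Fix $H\in\mathcal H$. Let $\pi$ be the orthogonal projection onto $H$, identify $H-o_H$ isometrically with $\mathbb R^{d-1}$, and apply the affine bijection
$$x\longmapsto\left(\frac{\pi x-o_H}{n},\ \frac1{n^2}\Big(\frac{v\cdot x-s}{\varepsilon v_d}-|o_H|^2\Big)\right).$$
As $\varepsilon\to0$, the images of the nodes behave as follows.

- The node coming from $p_H$ tends to a point $(y,\tau)$ with $|y|\le2\gamma$.
- A node coming from an interior grid point $x\in H$ which is none of the $p_{H'}$ tends to $(y,|y|^2)$, where $y=(x-o_H)/n$.
- A boundary node in $H$ has a first component of norm at least $1-\gamma$.
- For every other node, the last component tends to $\pm\infty$.

Choose integer points $x_0,\dots,x_d\in H$ with $|(x_i-o_H)/n-y_i|\le\gamma$. They are interior grid points, and they are too far from the origin to be among the $p_{H'}$. By Step 1, the limit of their simplex contains the limit of the first node above in its interior. By strict convexity, it contains no point of the paraboloid other than its vertices. The simplex is therefore critical for small $\varepsilon$. There are finitely many choices, so one $\varepsilon$ serves for all.

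Different hyperplanes give different inner points. Each $v$ admits at least $\gamma n|v|$ values of $s$, whence
$$m(X)\ge c\sum_vn|v|\Big(\frac{n^{d-1}}{|v|}\Big)^{d+1}=c\,n^{d^2}\sum_v|v|^{-d}.$$
Primitive vectors have positive density, so the last sum is at least $c\log Q$. As $N=(2n+1)^d$, this gives the result. □

*Remark.* If the points $p_H$ are moved like the other interior points, the same simplices become empty. They remain distinct, since $x_0,\dots,x_d$ span $H$. Thus $N^d\log N$ is also the largest order of the number of empty simplices of a quasiuniform set.

*Remark.* Run the construction with only $k$ hyperplanes $\{x_d=s\}$, where $1\le k\le\gamma n$, and discard the grid points outside them. Then $N$ is of order $kn^{d-1}$, $\Delta$ is of order $n$, and $m(X)\ge cN\Delta^{d(d-1)}$. So Theorem 3 is sharp up to its logarithms for $N$ ranging from order $\Delta^{d-1}$ to order $\Delta^d$. For $k=1$ we get $m(X)\ge cN^{d+1}$, which shows that Theorem 1 fails without quasiuniformity.

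### 4.2 All quasiuniform planar meshes

In the plane, no quasiuniform mesh improves on the order $N^2$ of the square grid [8].

**Theorem 5** *If $X\subset\mathbb R^2$ is quasiuniform and $N$ is large enough in terms of $\kappa$ and $\alpha$, then $m(X)\ge cN^2$.*

*Proof.* Let $x_0$ be the center of a disc of radius $\alpha\Delta$ in $\operatorname{co}X$. Put $L_1=\alpha\Delta/2$ and $L_2=A/L_1$, where $A$ is a constant to be chosen. For large $N$ we have $L_2\le L_1$. The frames with $|z-x_0|\le L_1$ form a set $G$ of measure $|G|\ge c\Delta^2$, and they all satisfy $g(B_1)\subset\operatorname{co}X$.

Choose four disjoint discs in $B_1$ such that, whenever one point is taken in each, the fourth lies inside the triangle of the other three. By Lemma 2, the frames of $G$ for which the image of one of these discs misses $X$ have measure at most $CN/A$. Fix $A$ so large that this is at most $|G|/3$.

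If $g(B_1)$ contains two given points $a,b$, then $|(a-b)\cdot Oe_2|\le2L_2$, and for each $O$ the center $z$ lies in a set of area $\pi A$. These frames therefore have measure at most
$$\frac{CAL_2}{|a-b|}\le\frac{CA^2}{\Delta\,|a-b|}.\tag{9}$$
By separation, for fixed $a\in X$ the sum of $|a-b|^{-1}$ over $b\in X$ with $0<|a-b|\le\varepsilon\Delta$ is at most $C\varepsilon\Delta$. So the frames for which $g(B_1)$ contains two points of $X$ at distance at most $\varepsilon\Delta$ have measure at most $C\varepsilon A^2N$. Fix $\varepsilon$ so small that this is at most $|G|/3$.

For each remaining frame of $G$, some point of $X\cap g(B_1)$ is in the convex hull of the others. By Proposition 1, this subset has a critical simplex. It is also critical for $X$, because $g(B_1)$ is convex. Its vertices are more than $\varepsilon\Delta$ apart, so by (9) a given simplex arises in this way from frames of measure at most $C\Delta^{-2}$. The remaining frames have measure at least $|G|/3$, and we conclude that $m(X)\ge c\Delta^4\ge cN^2$. □

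*Remark.* We do not know whether $m(X)\ge cN^d$ for every large quasiuniform set when $d\ge3$, nor whether $\log^2\Delta$ can be replaced by $\log\Delta$ in Theorem 3.

## References

1. M. Balko, M. Scheucher, P. Valtr, Holes and islands in random point sets. Random Structures Algorithms **60**, 308–326 (2022)
2. I. Bárány, Z. Füredi, Empty simplices in Euclidean space. Canad. Math. Bull. **30**, 436–445 (1987)
3. J. Bourgain, F. Golse, B. Wennberg, On the distribution of free path lengths for the periodic Lorentz gas. Comm. Math. Phys. **190**, 491–508 (1998)
4. G. Carlier, T. Lachand-Robert, B. Maury, A numerical approach to variational problems subject to convexity constraint. Numer. Math. **88**, 299–318 (2001)
5. I. Ekeland, S. Moreno-Bromberg, An algorithm for computing solutions of variational problems with global convexity constraints. Numer. Math. **115**, 45–69 (2010)
6. L. Guth, N. Solomon, H. Wang, Incidence estimates for well spaced tubes. Geom. Funct. Anal. **29**, 1844–1863 (2019)
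7. Y. R. Katznelson, Singular matrices and a uniform bound for congruence groups of $SL_n(\mathbb Z)$. Duke Math. J. **69**, 121–136 (1993)
8. J.-M. Mirebeau, Adaptive, anisotropic and hierarchical cones of discrete convex functions. Numer. Math. **132**, 807–853 (2016)
9. K. F. Roth, On a problem of Heilbronn, II. Proc. London Math. Soc. (3) **25**, 193–212 (1972)
10. J. Solymosi, Cs. D. Tóth, Distinct distances in homogeneous sets in Euclidean space. Discrete Comput. Geom. **35**, 537–549 (2006)
11. P. Valtr, Convex independent sets and 7-holes in restricted planar point sets. Discrete Comput. Geom. **7**, 135–152 (1992)
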